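\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\Lsp}{\mathsf{L}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\MPC}{\mathsf{MPC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Approximate Distances and the Connectivity Conjecture\\ in Massively Parallel Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nanongkai and Scquizzato identified two equivalence classes of graph problems in the \emph{Massively Parallel Computation} (MPC) model. The first contains connectivity and the one cycle vs.\ two cycles problem, and is hard if and only if $\Lsp\nsubseteq\MPC(o(\log N))$. The second contains directed reachability and exact distance problems, even on undirected graphs, and is hard if and only if $\NL\nsubseteq\MPC(o(\log N))$. We ask how much accuracy one must give up for an undirected distance problem to pass from the second conjecture to the first.

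We consider $(1+\eps)$-approximate shortest path, all-pairs shortest paths, diameter, radius, and median in undirected $n$-node graphs with polynomially bounded positive integer weights. Algorithms are randomized, must work with local memory $O(n^\delta)$ for every constant $\delta>0$, and may use polynomial total memory. We prove the following.
\begin{itemize}
\item For $\eps=n^{-o(1)}$, each of these problems has an $o(\log n)$-round algorithm if and only if connectivity has one. Quantitatively, if connected components of polynomial-size graphs take $T=O(\log n)$ rounds, then these problems take $O(\sqrt{(T+\log\log n)\log n}+\log(1/\eps))$ rounds.
\item For $\eps=n^{-\Omega(1)}$, each of them has an $o(\log n)$-round algorithm if and only if all of $\NL$ does. Unless this happens, the term $\log(1/\eps)$ is necessary.
\end{itemize}
\end{abstract}

\section{Introduction}

In the \emph{Massively Parallel Computation} (MPC) model~\cite{KSV} the input is spread over machines that can each hold only a small part of it, and the cost of an algorithm is its number of communication rounds. When a machine holds $n^\delta$ words, with $\delta<1$, many problems on $n$-node graphs can be solved in $O(\log n)$ rounds and no faster algorithm is known. The usual explanation is the conjecture that $o(\log n)$ rounds do not suffice even to tell one cycle from two.

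Nanongkai and Scquizzato~\cite{NS} studied what a refutation of this conjecture would bring when the total memory is polynomial. It would give sublogarithmic algorithms for all of $\Lsp$, and for minimum spanning forest and minimum cut. Distance problems are missing from this list. Shortest path, all-pairs shortest paths (APSP), diameter, radius, and median belong to a second class, that of directed reachability, even when the graph is undirected. Their hardness therefore rests on a safer conjecture, about $\NL$, and might survive a fast algorithm for connectivity.

The reduction that puts undirected distances in the second class encodes the direction of arcs by layers, and then asks whether a distance equals the number of layers crossed or exceeds it by at least two. An error of one percent hides this difference when there are many layers. On the other hand, connectivity seems to say nothing about the lengths of paths. This suggests the question studied here: \emph{which of the two conjectures governs approximate distances, and at what accuracy does the answer change?}

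\subsection{Summary of Contributions}

Our results are for undirected graphs with polynomially bounded positive integer weights, and for randomized algorithms with polynomial total memory and an arbitrarily small constant exponent of local memory. Both conjectures are read in this model.

\begin{enumerate}
\item {\bf A new equivalence:} For $\eps=n^{-o(1)}$, the $(1+\eps)$-approximate versions of the five problems above have $o(\log n)$-round algorithms if and only if connectivity does (Theorem~\ref{thm:threshold}). Thus any asymptotic improvement for the one cycle vs.\ two cycles problem, however slight, would give one for nearly exact APSP.

\item {\bf A trade-off:} For every $J\le\log n$, approximate APSP reduces to $O(J)$ successive computations of connected components and
\[
O\bigl(J\log(2J)+(\log n)/J+\log(1/\eps)\bigr)
\]
further rounds (Theorem~\ref{thm:apsp}). It is essential that $J$ can be as small as we like. A reduction that always makes, say, $\log\log n$ successive calls would not preserve the bound $o(\log n)$.

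\item {\bf Exact nearest nodes:} The same trade-off, without the term in $\eps$, holds for finding the $n^{\delta/2}$ nodes nearest to each node, with their exact distances (Theorem~\ref{thm:near}). So a sublogarithmic connectivity algorithm would let every node collect its ball of any radius in $o(\log n)$ rounds, provided the ball has at most $n^{\delta/2}$ nodes.

\item {\bf The threshold:} For $\eps=n^{-\Omega(1)}$ the five problems have sublogarithmic algorithms if and only if $\NL$ does. More generally, the conjecture about $\NL$ rules out $o(\log(1/\eps))$ rounds for $1/n\le\eps=o(1)$ (Theorem~\ref{thm:threshold}). This is the easy side, and it adapts the gadgets of~\cite{NS}.
\end{enumerate}

Unlike the reductions of~\cite{NS}, our main reduction takes more than a constant number of rounds. It shows that two conjectures are equivalent, not that two round complexities are equal.

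The main step is the third item. One computation of connected components samples random walks of any polynomial length. From the walks we obtain a small set of nodes whose removal leaves clusters of low diameter. Where balls are small such a cluster fits in one machine, which eliminates it with no error. We do not control which nodes are removed, and a given shortest path may contain many of them. Since elimination is exact, however, we can repeat the process on the removed nodes \emph{at the same distance scale}. The loss due to the diameter of the clusters is then paid once, instead of being multiplied over the repetitions.

\subsection{Related Work}

With polynomial total memory, repeated squaring solves exact APSP in $O(\log n)$ rounds. Approximate distances can be computed in polylogarithmically many rounds with much less total memory~\cite{DN,ASZ,Li}, and in $O(1)$ rounds for planar graphs given with a straight-line drawing~\cite{CZ}. Tantau~\cite{Tantau} studied the approximability of shortest path problems in logarithmic space.

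The closest algorithms assume at least one machine of near-linear memory. In that setting Dory and Matar~\cite{DM} compute $(1+\eps)$-approximate single-source distances in unweighted graphs in $\mathrm{poly}(\log\log n)$ rounds. Chang and Quek~\cite{CQ}, building on work of Bui et al.~\cite{Bui} in the congested clique, obtain nearest nodes and constant-factor approximations in weighted graphs in $O((\log\log n)^2)$ rounds. These algorithms solve a shortest path problem on the large machine, so they are not reductions to connectivity. We know of no earlier reduction from constant-factor approximate distances in general graphs to connectivity that preserves $o(\log n)$ rounds.

Several of our tools are borrowed. The entropy estimate in Lemma~\ref{lem:walk} comes from the theory of random walks on groups and stationary graphs~\cite{EK,BDKY}. Hutchcroft and Lopez~\cite{HL} derive sets of small boundary from the closeness of walks started at adjacent nodes. Random walks in the MPC model, and their conditional hardness, were studied by \L{}\k{a}cki et al.~\cite{LMOS}. We also use min-wise sampling~\cite{Broder}, ball growing as in the construction of sparse covers~\cite{AP}, and the elimination step of nested dissection for path problems~\cite{PR}. The argument that extends exact distances from a small ball to a larger one, in the proof of Theorem~\ref{thm:near}, follows~\cite{Bui}. Lemma~\ref{lem:skeleton} is a nearly exact form of the skeleton graphs of~\cite{UY,ASZ,Bui}, in the spirit of Thorup--Zwick emulators and hopsets~\cite{TZ,HP}.

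\section{Preliminaries}

\subsection{The MPC Model}

There are $\mathrm{poly}(n)$ machines, each with $O(n^\delta)$ words of $O(\log n)$ bits. In a round, a machine computes locally and then sends and receives $O(n^\delta)$ words. Algorithms are randomized and succeed with high probability (w.h.p.), meaning probability at least $1-n^{-c}$ for any desired constant $c$. We treat uniform random integers and random orders as exact, since fair bits generate them up to an arbitrarily small inverse polynomial error. We assume that $n$ is sufficiently large.

As in~\cite{NS}, the memory exponent is chosen by the user, and a reduction that enlarges an instance calls its subroutine with a smaller exponent. Accordingly, we call a problem \emph{sublogarithmic}, or a member of $\MPC(o(\log N))$ where $N$ is the input size, if it has an $o(\log N)$-round algorithm for \emph{every} constant $\delta\in(0,1)$. Hidden constants and the degrees of polynomials may depend on $\delta$, on $c$, and on the exponent that bounds the edge weights. They never depend on $J$ or $\eps$.

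In $O(1)$ rounds one can make polynomially many copies of the data~\cite[Lemma~1]{NS}, and sort, add, or minimize polynomially many words~\cite{GSZ}. We use these operations without comment.

\subsection{Conditional Hardness Background}

\begin{conjecture}[\cite{NS}]\label{cnj:L}
$\Lsp\nsubseteq\MPC(o(\log N))$.
\end{conjecture}

\begin{conjecture}[\cite{NS}]\label{cnj:NL}
$\NL\nsubseteq\MPC(o(\log N))$.
\end{conjecture}

The first implies the second, and the converse is not known. In the one cycle vs.\ two cycles problem we allow the two cycles to have different lengths, as~\cite{NS} does.

\begin{theorem}[{\cite[Theorems 2--4 and Propositions 1, 2, 4]{NS}}]\label{thm:NS}
Each of one cycle vs.\ two cycles, connectivity, $st$-connectivity, and connected components is sublogarithmic if and only if Conjecture~\ref{cnj:L} is false. Directed $st$-reachability is sublogarithmic if and only if Conjecture~\ref{cnj:NL} is false.
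\end{theorem}

A \emph{connectivity phase} is one computation of the connected components of an undirected graph of size $\mathrm{poly}(n)$. By taking a disjoint union, one phase handles polynomially many graphs. We count phases separately from ordinary rounds.

\subsection{Distance Problems Background}

Unless stated otherwise, a graph $G=(V,E)$ is undirected, has at most $n$ nodes, and has integer weights in $[1,W]$ with $W=\mathrm{poly}(n)$. Its weight matrix $w$ is zero on the diagonal and $\infty$ on non-edges. We write $d=d_G$ for distance and $B(v,r)=\{u:d(v,u)\le r\}$. Finite distances are smaller than $nW$.

The \emph{five distance problems} ask for $d(s,t)$ for a given pair, for all distances, for the diameter $\max_u\max_v d(u,v)$, for the radius $\min_u\max_v d(u,v)$, and for the median $\min_u\sum_v d(u,v)$. An $\alpha$-approximation of $x\in[0,\infty]$ is a value in $[x,\alpha x]$.

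Products of distance matrices are min-plus products: $(AA')(x,y)=\min_z\{A(x,z)+A'(z,y)\}$. A product takes $O(1)$ rounds, so a power $A^h$ takes $O(\log(2h))$ rounds. Inequalities between matrices are entrywise. If $A,A'\ge d$, then $AA'\ge d$ by the triangle inequality.

\section{Nearest Nodes and Undirected Graph Connectivity}

Throughout this section $J$ is an integer with $1\le J\le\log n$, and
\[
q=\lceil n^{1/J}\rceil,\qquad b=\lfloor n^{\delta/2}\rfloor .
\]
A $b\times b$ matrix fits in one machine. We first build separators with one connectivity phase, and then use $J$ of them in succession to compute exact distances.

\subsection{Separators from One Connectivity Phase}

Given labels on the nodes of a graph, an edge is \emph{cut} if its endpoints have different labels.

\begin{lemma}\label{lem:walk}
Let $F$ be an unweighted graph with $\nu\ge3$ nodes, $m$ edges, and no isolated node. Let $t\ge1$ be an integer, and suppose $\nu,t\le\mathrm{poly}(n)$. With one connectivity phase and $O(1)$ rounds, we can label each node $v$ by a random node at distance less than $t$ from $v$, so that the expected number of cut edges is at most $6m\sqrt{(\ln\nu)/t}$.
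\end{lemma}

\begin{proof}
Let $p_v^\tau$ be the distribution of the simple random walk on $F$ after $\tau$ steps from $v$, and let $\mu_v=\frac1t\sum_{\tau=0}^{t-1}p_v^\tau$.

We first show that $\mu_u$ and $\mu_v$ are close for an average edge $\{u,v\}$. Let $X_0,X_1,\dots$ be the stationary walk, so that $(X_0,X_1)$ is a uniformly random oriented edge. Let $h_\tau=H(X_\tau\mid X_0)$ be the conditional entropy in nats. Then $h_0=0$ and $h_t\le\ln\nu$. Given $(X_0,X_1)$, the node $X_{\tau+1}$ has distribution $p_{X_1}^\tau$. Hence, by stationarity, the Kullback--Leibler divergence satisfies
\[
\E\,\mathrm{KL}\bigl(p_{X_1}^{\tau}\,\big\|\,p_{X_0}^{\tau+1}\bigr)
=\E\ln\frac{p_{X_1}^{\tau}(X_{\tau+1})}{p_{X_0}^{\tau+1}(X_{\tau+1})}
=h_{\tau+1}-h_\tau .
\]
These differences telescope. Pinsker's inequality $\|p-p'\|_1\le\sqrt{2\,\mathrm{KL}(p\|p')}$ and the concavity of the square root give
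\[
\frac1t\sum_{\tau=0}^{t-1}\E\bigl\|p_{X_1}^{\tau}-p_{X_0}^{\tau+1}\bigr\|_1\le\sqrt{\frac{2\ln\nu}{t}} .
\]
Also $\|\mu_v-\frac1t\sum_{\tau=0}^{t-1}p_v^{\tau+1}\|_1\le2/t$ for every $v$. Therefore
\begin{equation}\label{eq:close}
\E\|\mu_{X_0}-\mu_{X_1}\|_1\le\frac2t+\sqrt{\frac{2\ln\nu}{t}} .
\end{equation}

Next we sample from all the $\mu_v$ at once. Choose $\tau$ uniformly from $\{0,\dots,t-1\}$. On the node set $V(F)\times\{0,\dots,\tau\}$, join each $(v,i)$ with $i<\tau$ to $(u,i+1)$, where $u$ is an independent uniformly random neighbor of $v$. Each component of this forest has exactly one node in layer $\tau$. If $(z,\tau)$ is the one in the component of $(v,0)$, then $z$ has distribution $\mu_v$. We process $M=\nu t$ independent forests, each with its own $\tau$, in one connectivity phase. Let $\hat\mu_v$ be the empirical distribution of the $M$ samples obtained for $v$. These samples are independent, so
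\begin{equation}\label{eq:emp}
\E\|\hat\mu_v-\mu_v\|_1\le\sum_z\sqrt{\mu_v(z)/M}\le\sqrt{\nu/M}=1/\sqrt t .
\end{equation}

Finally, let $Z_v=\{(z,i):1\le i\le M\hat\mu_v(z)\}$, a set of size $M$. Order $V(F)\times\{1,\dots,M\}$ uniformly at random, and label $v$ by the node $z$ of the first pair in $Z_v$. This node is at distance less than $t$ from $v$. Given the samples, an edge $\{u,v\}$ is cut with probability at most
\[
\frac{|Z_u\mathbin{\triangle}Z_v|}{|Z_u\cup Z_v|}\le\|\hat\mu_u-\hat\mu_v\|_1 .
\]
By~\eqref{eq:close} and~\eqref{eq:emp}, the expected fraction of cut edges is at most $2/t+2/\sqrt t+\sqrt{(2\ln\nu)/t}\le6\sqrt{(\ln\nu)/t}$.
\end{proof}

In a dense graph, a small fraction of the edges may touch every node. To obtain a small set of \emph{nodes}, we apply the lemma to a sparse auxiliary graph.

\begin{lemma}\label{lem:sep}
There is an integer $D=O(q^4\log^6n)$ with the following property. Given an unweighted graph $F$ on a set $U$ of at most $n$ nodes, with one connectivity phase and $O(\log(2J))$ rounds we can compute, w.h.p., a set $X\subseteq U$ and a partition of $U\setminus X$ into clusters such that
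\begin{enumerate}
\item[(a)] $|X|\le|U|/(2q)$;
\item[(b)] adjacent nodes of $U\setminus X$ are in the same cluster;
\item[(c)] any two nodes of a cluster are at distance at most $D$ in $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $U\neq\emptyset$. Balls in this proof are taken in $F$. Compute all balls of radius at most $2J$ by matrix powering, in $O(\log(2J))$ rounds. Draw $\kappa=\Theta(q\log n)$ independent random orders of $U$. For each order $\sigma$, each $j\in\{1,\dots,2J\}$, and each $v\in U$, join $v$ to a \emph{hub} named $(\sigma,j,z)$, where $z$ is the first node of $B(v,j)$ under $\sigma$. Let $F'$ be the resulting bipartite graph on $U$ and the hubs that occur. Each node of $U$ has degree $\Delta=2J\kappa$ in $F'$. Two nodes with a common hub are at distance at most $4J$ in $F$.

We claim that w.h.p.\ the endpoints of every edge $\{u,v\}$ of $F$ have a common hub. The $J$ ratios $|B(u,j+1)|/|B(u,j-1)|$, for $j=1,3,\dots,2J-1$, have product at most $n$. Fix a $j$ whose ratio is at most $q$. Both $B(u,j)$ and $B(v,j)$ contain $B(u,j-1)$ and are contained in $B(u,j+1)$. With probability at least $1/q$, the first node of $B(u,j+1)$ under a given order lies in $B(u,j-1)$, and it is then the first node of both balls. All orders fail with probability at most $e^{-\kappa/q}$, and a union bound over the edges proves the claim.

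Apply Lemma~\ref{lem:walk} to $F'$ with $t=\lceil(24q\Delta)^2\ln(n(\Delta+1))\rceil=O(q^4\log^5n)$. Since $F'$ has $\Delta|U|$ edges and at most $n(\Delta+1)$ nodes, the expected number of cut edges is at most $|U|/(4q)$. Run $O(\log n)$ independent trials in the same phase and keep the best. By Markov's inequality, w.h.p.\ it cuts at most $|U|/(2q)$ edges.

Let $X$ consist of the nodes of $U$ incident to a cut edge, which gives (a), and group the other nodes of $U$ by label. Two adjacent nodes outside $X$ both have the label of their common hub, which gives (b). Two nodes of $U$ with the same label are at distance less than $2t$ in $F'$, and thus at distance at most $4Jt$ in $F$. This gives (c) with $D=4Jt$.
\end{proof}

\subsection{Exact Distances by Repeated Elimination}

For a node $v$ of a weighted graph $G$, let $r(v)$ be the least $r$ with $|B(v,r)|>b$. If the component of $v$ has at most $b$ nodes, let $r(v)=\infty$. Since $B(x,r)\subseteq B(v,r+d(v,x))$, any two nodes $v,x$ of one component satisfy
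\begin{equation}\label{eq:lip}
r(x)\ge r(v)-d(v,x).
\end{equation}
Set $\rho=2D+2$, with $D$ as in Lemma~\ref{lem:sep}. The next lemma uses $J$ separators but loses only one factor of $\rho$.

\begin{lemma}\label{lem:elim}
With $J$ connectivity phases and $O(J\log(2J))$ rounds we can compute, w.h.p., a matrix $A$ with $d\le A\le w$ such that $A(x,y)=d(x,y)$ whenever $d(x,y)\le r(x)/\rho$.
\end{lemma}

\begin{proof}
We run the following procedure in parallel for every power of two $\lambda\in[1,2nW]$. Start with $U_0=V$ and $A_0=w$. For $j=0,\dots,J-1$, do the following.
\begin{enumerate}
\item Let $F_j$ be the unweighted graph on $U_j$ in which distinct nodes $u,v$ are adjacent if $A_j(u,v)\le\lambda$. Apply Lemma~\ref{lem:sep} to $F_j$, and let $U_{j+1}$ be the set $X$ that it returns.
\item For each cluster $C$ with $|C|\le b$, send the $C\times C$ submatrix of $A_j$ to one machine. The machine computes all distances in the graph on $C$ with these weights. Let $K_j$ be the $V\times V$ matrix that holds these distances, with zero on the whole diagonal and $\infty$ in all remaining entries.
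\item Set $A_{j+1}=A_jK_jA_j$, and replace entries larger than $nW$ by $\infty$.
\end{enumerate}
The output $A$ is the entrywise minimum of $A_J$ over all $\lambda$. The cost is as stated. By induction, each $A_j$ is a symmetric $V\times V$ matrix with $d\le A_j\le w$. Moreover $|U_J|\le n/(2q)^J<1$, so $U_J$ is empty.

Let $x,y$ satisfy $d(x,y)\le r(x)/\rho$. We may assume $0<d(x,y)<\infty$, as otherwise $d\le A\le w$ already gives the claim. Fix a shortest path $Q$ from $x$ to $y$, and consider the run with $d(x,y)\le\lambda<2d(x,y)$.

Every cluster that meets $Q$ has at most $b$ nodes. Indeed, $A_j\ge d$, so adjacent nodes of $F_j$ are at distance at most $\lambda$ in $G$. By property (c), the cluster is contained in $B(x,(D+1)\lambda)$, and $(D+1)\lambda<\rho\,d(x,y)\le r(x)$.

We now prove the following statement by induction on $j$.
\begin{quote}
If $u,v$ are nodes of $Q$ and no node of $Q$ strictly between them belongs to $U_j$, then $A_j(u,v)=d(u,v)$.
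\end{quote}
For $j=0$ the two nodes are equal or consecutive on $Q$, so the statement holds. Suppose it holds for $j$, and let no node strictly between $u$ and $v$ belong to $U_{j+1}$. Let $z_1,\dots,z_p$ be the nodes of $U_j$ strictly between them, in order. If $p=0$, then $A_{j+1}(u,v)\le A_j(u,v)=d(u,v)$. Otherwise the induction hypothesis applies to each consecutive pair in $u,z_1,\dots,z_p,v$. In particular $A_j(z_i,z_{i+1})=d(z_i,z_{i+1})\le\lambda$, so $z_1,\dots,z_p$ is a path of $F_j$ that avoids $U_{j+1}$. By property (b) it lies in one cluster. This cluster meets $Q$, so it is processed in step 2, and $K_j(z_1,z_p)=d(z_1,z_p)$. Hence
\[
A_{j+1}(u,v)\le A_j(u,z_1)+K_j(z_1,z_p)+A_j(z_p,v)=d(u,v),
\]
where the replacement in step 3 has no effect because $d(u,v)<nW$. This completes the induction. Since $U_J$ is empty, $A_J(x,y)=d(x,y)$.
\end{proof}

Recovering the lost factor $\rho$ takes only about $\log\rho$ squarings.

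\begin{theorem}\label{thm:near}
Let $G$ be undirected with polynomially bounded positive integer weights, and let $1\le J\le\log n$. With $J$ connectivity phases and $O(J\log(2J)+(\log n)/J)$ rounds we can compute, w.h.p.\ and for every node $v$, the radius $r(v)$, the ball $B(v,r(v))$, and the exact distance from $v$ to each node of this ball. The local memory is $O(n^\delta)$ and the total memory is polynomial.
\end{theorem}

\begin{proof}
Compute the matrix $A$ of Lemma~\ref{lem:elim}, and then $A^h$ for $h=2\lceil\rho\ln(nW)\rceil$. The power takes $O((\log n)/J+\log\log n)$ rounds. The term $\log\log n$ is absorbed, since $J+(\log n)/J\ge2\sqrt{\log n}$.

We claim that $A^h(v,y)=d(v,y)$ whenever $d(v,y)\le r(v)$. We may assume that this distance is finite. Fix a shortest path from $v$ to $y$, and let $x\ne y$ be a node on it. By~\eqref{eq:lip}, $r(x)\ge d(x,y)$. Let $x'$ be the last node of the path with $d(x,x')\le d(x,y)/\rho$, and let $x''$ be its successor. Then $A$ is exact on $(x,x')$ by Lemma~\ref{lem:elim}, and on $(x',x'')$ because $A\le w$. Thus two exact entries lead from $x$ to $x''$, and $d(x'',y)<(1-1/\rho)\,d(x,y)$. Starting from $v$, after at most $h/2$ such moves the remaining distance is less than one, so we have reached $y$. This proves the claim.

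Row $v$ of $A^h$ never underestimates a distance and is exact on $B(v,r(v))$. Its $(b+1)$-st smallest entry, taken to be $\infty$ if there is none, is therefore $r(v)$. The entries of value at most $r(v)$ identify the ball.
\end{proof}

\section{Reductions and Equivalences for Approximate Distances}

\subsection{Approximate Distances Reduce to Undirected Connectivity}

The output of Theorem~\ref{thm:near} determines the symmetric matrix
\[
\hat A(x,y)=\begin{cases}d(x,y)&\text{if }d(x,y)\le\max\{r(x),r(y)\},\\ w(x,y)&\text{otherwise.}\end{cases}
\]
We use it to pass to a polynomially smaller graph at a small cost in accuracy.

\begin{lemma}\label{lem:skeleton}
Let $k\ge1$ be an integer and $Y=\hat A^{8k}$. Suppose that $S\subseteq V$ meets $B(x,r(x))$ whenever $r(x)<\infty$. Let $G_S$ be the graph on $S$ with weights given by $Y$, and let $\tilde d$ be an $\alpha$-approximation of its distances, with $\alpha\ge1$. Then, for all $u,v\in V$,
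\begin{equation}\label{eq:est}
\min\Bigl\{Y(u,v),\ \min_{s,s'\in S}\bigl(Y(u,s)+\tilde d(s,s')+Y(s',v)\bigr)\Bigr\}
\end{equation}
is an $\alpha(1+2/k)$-approximation of $d(u,v)$.
\end{lemma}

\begin{proof}
Since $Y\ge d$, the estimate is at least $d(u,v)$. For the upper bound, assume $d(u,v)<\infty$ and fix a shortest path from $u$ to $v$. Put $x_0=u$. While $d(x_i,v)>r(x_i)$, let $x_{i+1}$ be the first node after $x_i$ on the path with $d(x_i,x_{i+1})>r(x_i)$. Let $x_m$ be the node at which this stops, and put $x_{m+1}=v$. Then
\begin{equation}\label{eq:sum}
\sum_{i<m}r(x_i)\le d(u,v).
\end{equation}
For $i<m$ the predecessor of $x_{i+1}$ lies in $B(x_i,r(x_i))$, and $v$ lies in $B(x_m,r(x_m))$. Hence $\hat A^2(x_i,x_{i+1})=d(x_i,x_{i+1})$ for all $i\le m$. If $m<k$, it follows that $Y(u,v)=d(u,v)$.

Otherwise, split $x_0,\dots,x_{m-1}$ into consecutive blocks of between $k$ and $2k-1$ nodes. Choose in each block a node that minimizes $r$, and call the chosen nodes $y_1,\dots,y_p$. By~\eqref{eq:sum}, $\sum_i r(y_i)\le d(u,v)/k$. Pick $s_i\in S\cap B(y_i,r(y_i))$, so that $\hat A(y_i,s_i)\le r(y_i)$.

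Consecutive terms of $u,y_1,\dots,y_p,v$ are at most $4k-1$ positions apart in $x_0,\dots,x_{m+1}$. Thus $\hat A^{8k-2}$ is exact on each such pair, and two factors of $Y$ remain for the detours to the nodes $s_i$. Therefore
\[
Y(u,s_1)+\sum_{i<p}Y(s_i,s_{i+1})+Y(s_p,v)\le d(u,v)+2\sum_i r(y_i)\le(1+2/k)\,d(u,v).
\]
Since $\tilde d(s_1,s_p)\le\alpha\sum_{i<p}Y(s_i,s_{i+1})$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:apsp}
Let $1\le J\le\log n$ and $1/n\le\eps\le1$. In undirected graphs with polynomially bounded positive integer weights, $(1+\eps)$-approximate APSP can be solved w.h.p.\ with $O(J)$ connectivity phases and
\[
O\bigl(J\log(2J)+(\log n)/J+\log(1/\eps)\bigr)
\]
rounds, using $O(n^\delta)$ local memory and polynomial total memory. In particular, if a phase takes $T=O(\log n)$ rounds, then the problem can be solved in
\[
O\Bigl(\sqrt{(T+\log\log n)\log n}+\log(1/\eps)\Bigr)
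\]
rounds. The same bounds hold for the other four distance problems.
\end{theorem}

\begin{proof}
Let $\ell=\lceil2\log n/\log b\rceil=O(1)$ and $k=\lceil4\ell/\eps\rceil$. The algorithm is recursive, and $n,b,k,J$ keep their values throughout.

If the current graph has at most $b$ nodes, one machine solves it exactly. Otherwise, apply Theorem~\ref{thm:near} and compute $Y$ in $O(\log k)$ further rounds. Put each node in $S$ independently with probability $1/(2\sqrt b)$. A ball with more than $b$ nodes is missed with probability at most $e^{-\sqrt b/2}$. By a Chernoff bound, $|S|\le|V|/\sqrt b$ except with probability at most $e^{-\sqrt b/6}$. Solve $G_S$ recursively, and evaluate~\eqref{eq:est} for all pairs in $O(1)$ rounds.

W.h.p.\ there are at most $\ell$ recursive steps. Each multiplies the weight bound by at most $8kn=O(n^2)$, so the weights remain polynomially bounded positive integers. By Lemma~\ref{lem:skeleton} the approximation ratio is at most $(1+2/k)^\ell\le e^{\eps/2}\le1+\eps$. Adding the costs of the $\ell$ steps gives the first bound. The second follows by taking $J=\lceil\sqrt{\log n/(T+\log\log n)}\,\rceil$.

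The other four problems are obtained from APSP by sums, minima, and maxima, which preserve the approximation ratio.
\end{proof}

\subsection{Directed Reachability Reduces to Accurate Distances}

For the other side of the threshold we use the layered graph and the two-copy construction of~\cite{NS}, with weights chosen to keep a relative gap of $\Omega(1/k)$ for $k$ layers.

\begin{lemma}\label{lem:hard}
Let $1/n\le\eps(n)=o(1)$. If one of the five distance problems can be $(1+\eps)$-approximated in $o(\log(1/\eps))$ rounds for every constant $\delta$, then Conjecture~\ref{cnj:NL} is false.
\end{lemma}

\begin{proof}
Consider a directed graph on $\nu$ nodes. Put $n=16\nu^3+1$, $\eps=\eps(n)$, and $k=\min\{\nu,\lfloor1/(6\eps)\rfloor\}$. For large $\nu$ we have $k\ge2$, $\eps(2k+3)<1$, and $\log k=\Omega(\log(1/\eps))$. We show that one call on an $n$-node graph decides whether a given node $u$ reaches a given node $v$ in at most $k$ steps.

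Take copies $x_0,\dots,x_k$ of every node $x$. Join $x_i$ to $y_{i+1}$ by an undirected unit edge if $x=y$ or $(x,y)$ is an arc. Let $s=u_0$ and $t=v_k$. In a yes-instance $d(s,t)=k$, and otherwise $d(s,t)\ge k+2$ by parity. Now join all non-adjacent pairs by edges of weight $k+2$. The graph has $\nu'=\nu(k+1)$ nodes, and all its distances are at most $k+2$.

Attach $p=8\nu^3+1-\nu'\ge\nu'(k+2)$ leaves to $t$ by edges of weight $k+2$. The distance $\beta$ from $s$ to a leaf is $2k+2$ in a yes-instance and $2k+4$ otherwise. Finally, take two copies of this graph and identify their nodes $s$. The result has exactly $n$ nodes.

Every node is within distance $\beta$ of $s$, and leaves in different copies are at distance $2\beta$. So the diameter is $2\beta$ and the radius is $\beta$. If $y,y^*$ are the two copies of a node, then $d(x,y)+d(x,y^*)\ge d(y,y^*)=2d(s,y)$ for every $x$. Hence $s$ minimizes the sum of distances, and the median lies between $2p\beta$ and $2p\beta+2\nu'(k+2)\le2p(\beta+1)$. Each of the five approximations therefore yields a number in $[\beta,(1+\eps)(\beta+1)]$. This determines $\beta$, since $(1+\eps)(2k+3)<2k+4$.

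Doing this for all pairs in parallel replaces the directed graph by its $k$-th power in $o(\log k)$ rounds. After $\lceil\log\nu/\log k\rceil$ repetitions, which take $o(\log\nu)$ rounds, we have its transitive closure. Theorem~\ref{thm:NS} completes the proof.
\end{proof}

Together, the two reductions answer the question of the introduction.

\begin{theorem}\label{thm:threshold}
Consider randomized MPC algorithms with polynomial total memory and local memory $O(n^\delta)$ for every constant $\delta\in(0,1)$. Let $1/n\le\eps(n)\le1$, and let $\Pi$ be the $(1+\eps)$-approximate version of shortest path, APSP, diameter, radius, or median in undirected graphs with polynomially bounded positive integer weights.
\begin{enumerate}
\item[(i)] If $\eps=n^{-o(1)}$, then $\Pi$ is sublogarithmic if and only if $\Lsp\subseteq\MPC(o(\log N))$.
\item[(ii)] If $\eps=n^{-\Omega(1)}$, then $\Pi$ is sublogarithmic if and only if $\NL\subseteq\MPC(o(\log N))$.
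\item[(iii)] If $\eps=o(1)$ and $\Pi$ is solvable in $o(\log(1/\eps))$ rounds, then $\NL\subseteq\MPC(o(\log N))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\Lsp\subseteq\MPC(o(\log N))$, then by Theorem~\ref{thm:NS} a connectivity phase takes $T=o(\log n)$ rounds. Since also $\log(1/\eps)=o(\log n)$, the bound of Theorem~\ref{thm:apsp} is $o(\log n)$. The algorithm need not know $T$, as it can try all values of $J$ in parallel and keep the first run that ends. Conversely, whether the output of $\Pi$ is finite decides connectivity or $st$-connectivity, and Theorem~\ref{thm:NS} applies.

Part (iii) is Lemma~\ref{lem:hard}, and it implies the ``only if'' direction of (ii). For the other direction, deciding whether $d(u,v)\le a$ is in $\NL$ when the weights are polynomially bounded. Asking this for all $u,v$ and all $a<nW$ in parallel gives all distances exactly.
\end{proof}

In particular, the lower bounds of~\cite{NS} under the safer conjecture cannot be extended to approximate distances without identifying the two conjectures.

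\begin{corollary}
Let $\eps=n^{-o(1)}$ and let $\Pi$ be as in Theorem~\ref{thm:threshold}. If Conjecture~\ref{cnj:NL} implies that $\Pi$ is not sublogarithmic, then Conjectures~\ref{cnj:L} and~\ref{cnj:NL} are equivalent.
\end{corollary}

\section{Open Problems}

We do not know whether approximate APSP, for constant $\eps$, reduces to connectivity in $O(1)$ rounds. By Lemma~\ref{lem:skeleton} it would suffice to find such a reduction for nearest nodes. Our separators bound only the number of removed nodes, which is why we need $J$ of them. A separator that removes each individual node with small probability could improve the trade-off.

Our reduction uses a large polynomial amount of total memory, as well as randomness. It is open whether the equivalence holds for single-source distances with near-linear total memory, or for deterministic algorithms.

\end{document}
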